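# The Price of Omitting Truncations in the Uniform Doubling Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much stability of accuracy follows from Shmalo's uniform doubling condition. This condition concerns slabs truncated by the neurons of a deep neural network (DNN). The truncations make it hard to check, and it was suggested that they might be left out. We show that every omitted truncation costs a factor of two.

Suppose that a DNN has $K$ classes and $m$ neurons that change sign on the data, and that all but a fraction $\delta_0$ of the data have margin above $\eta$. Suppose that doubling with exponent $\gamma$ holds for every choice of $k$ truncations. Then the worst later training error has order $\min\{\delta_0,K^22^{m-k}\eta^{-\gamma}\}$, up to a factor $\log K$ when the minimum is $\delta_0$. The only exception is $K=2$, $k=m$, where the order is $\delta_0\eta^{-\gamma}$. The lower bounds are attained by gradient flow started at accuracy one. Hence the known stability estimate has the optimal order for two classes, fails if one truncation is omitted, and fails for three classes even with all truncations. We give a corrected multiclass statement. We also show that without truncations the loss can grow exponentially with depth for bounded data in the plane.

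## 1. Introduction

A DNN that sorts objects into $K$ classes is trained by lowering a loss, but it is judged by its accuracy. Let $T\subset\mathbb R^n$ be a finite training set with a probability measure $\mu$, and let $i(x)$ be the class of $x\in T$. Before the softmax, the DNN computes

$$X(\cdot,\alpha)=\lambda\circ M_L\circ\cdots\circ\lambda\circ M_1:\mathbb R^n\to\mathbb R^K.$$

The $M_l$ are affine maps with weight matrices $W_l$, and $\alpha$ collects all weights and biases. The activation acts on each coordinate by

$$\lambda(t)=\max\{t,at\},\qquad -1\le a<1.$$

This includes the absolute value, ReLU and Leaky ReLU. The cross-entropy loss, the classification confidence (or margin) and the accuracy are

$$\mathrm{loss}=\sum_{x\in T}\mu(x)\log\sum_{j=1}^Ke^{X_j(x)-X_{i(x)}(x)},\qquad \delta X(x)=X_{i(x)}(x)-\max_{j\ne i(x)}X_j(x),\qquad \mathrm{acc}=\mu\{\delta X>0\}.$$

A misclassified object has loss at least $\log2$. So at every training time $t$ with $\mathrm{loss}(t)\le\mathrm{loss}(0)$,

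$$1-\mathrm{acc}(t)\le \mathrm{loss}(0)/\log 2.\tag{1.1}$$

Berlyand, Jabin and Safsten [1] used (1.1) to study *stability of accuracy*, the property that high accuracy at time $0$ persists during training. They bound the initial loss through a doubling condition, which asks that a slab gain a fixed proportion of mass when it is widened. Shmalo [2] made this condition uniform and stated a bound that does not depend on the number of neurons.

The slabs in [2] must be truncated by the hyperplanes of all neurons, which is impractical to check. The experiments there use a *simplified uniform doubling condition* (SUDC) with no truncations, and [2, Section 4.3] argues that the truncations may be unimportant.

This paper finds the worst case for every number of truncations, from none to all. The upper bounds are short. The main work is the construction of training sets that attain them while satisfying the doubling inequality in every direction, at every position and at every tested width.

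## 2. Motivation and a simple example

Take three classes and $X(x)=x$ on the positive octant of $\mathbb R^3$. Classes 1 and 2 meet along $\{x_1=x_2>x_3\}$. Place a thin cluster of objects there. By itself it violates doubling, because a slab around the plane $x_1=x_2$ gains nothing when widened.

However, that slab continues into the region where $x_3$ is far larger than $x_1$ and $x_2$. Objects of class 3 placed in this region can supply the missing growth. They have large margins, so the cluster stays isolated in the histogram of $\delta X$.

With two classes, the same happens when a slab crosses the hyperplane of a neuron that is not used as a truncation. Moreover, one group of well-classified objects can serve many clusters, provided their hyperplanes all pass through it. Our construction makes it serve a number of clusters of order $K^22^{m-k}$.

## 3. Main results

Fix $\kappa>1+\sigma>1$, and put

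$$q=1+\sigma,\qquad \gamma=\frac{\log q}{\log\kappa}\in(0,1).$$

This range contains all the values used in the experiments of [2]. The letters $c,C$ denote positive constants that depend **only on $\kappa$ and $\sigma$**. The remaining parameters are $0<\ell\le1$, $\eta\ge2$, $0<\delta_0<1$, $K\ge2$ and $0\le k\le m$.

For a unit vector $u$, the slab $S=S(u,b,r)$ is $\{x:|u\cdot x-b|\le r\}$. Its width is $2r$, and $\kappa S=S(u,b,\kappa r)$. For a set $J$ of neurons, a *$J$-cell* is a set on which the pre-activations of the neurons in $J$ have prescribed signs. A neuron *switches* if its pre-activation takes both signs on $T$.

**Definition 3.1.** The *uniform doubling condition with $k$ truncations* holds if

$$\mu(Q\cap\kappa S)\ge q\,\mu(Q\cap S)\tag{3.1}$$

for every $J$-cell $Q$ with $|J|\le k$ and every slab $S$ of width $\ell\kappa^i<\beta$, where $i=0,1,\dots$

The case $k=0$ is the SUDC. Truncating by all neurons corresponds to the full condition of [2].

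In [2] the right side of (3.1) is capped at a constant $\delta$. We use no cap, so our examples satisfy that version for every $\delta$. The two versions agree if no slab of width $\kappa\beta$ has mass $\delta$ or more.

**Definition 3.2.** A training set and a DNN form an *admissible pair* if the following hold at time $0$.

1. No pre-activation vanishes on $T$, and exactly $m$ neurons switch.
2. We have $1\le|\nabla(X_i-X_j)|\le2$ on $T$ for all $i\neq j$.
3. The uniform doubling condition with $k$ truncations holds with $\beta=2\eta$.
4. The good set $G_\eta=\{\delta X>\eta\}$ has mass greater than $1-\delta_0$, and $\delta X\ge-1$ on $T$.

Item 2 fixes the scale, as the constants $d_{\min}$ and $d_{\max}$ do in [2]. Define

$$\mathcal E=\begin{cases}\delta_0\,\eta^{-\gamma}&\text{if }K=2\text{ and }k=m,\\[2pt] \min\{\delta_0,\ K^2\,2^{m-k}\,\eta^{-\gamma}\}&\text{otherwise.}\end{cases}$$

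Let $\mathcal E^+$ be the same quantity with $\delta_0\log K$ in place of $\delta_0$ inside the minimum.

**Theorem 3.3.**

**(a)** *If $\delta_0\ge K\eta e^{-\eta}$, every admissible pair has $\mathrm{loss}(0)\le C\mathcal E^+$. Consequently $1-\mathrm{acc}(t)\le C\mathcal E^+$ whenever $\mathrm{loss}(t)\le\mathrm{loss}(0)$.*

**(b)** *For every choice of the parameters and of $\lambda$, there is an admissible pair with the following properties.*

- *The measure $\mu$ is uniform on $T\subset\mathbb R^{K+m}$, and $\mathrm{acc}(0)=1$.*
- *The DNN has one hidden layer, of width $K+m$. All singular values of its initial weight matrices lie in $[1,1.01]$.*
- *Gradient flow on all weights and biases reaches a time $t$ at which*

$$\mu\{x:\ \delta X(x,\alpha(0))\ge1\ \text{ and }\ \delta X(x,\alpha(t))<-1\}\ \ge\ c\,\mathcal E .$$

*No pre-activation vanishes on $T$ up to this time, so the flow is smooth.*

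For $K\ge3$, additional truncations remove the factor $K^2$.

**Proposition 3.4.** *Assume items 1, 2 and 4 of Definition 3.2. Partition $T$ according to the signs of all neurons and the unordered pair of classes with the two largest outputs, breaking ties by index. If (3.1) holds with $\beta=2\eta$ for every part $Q$, then*

$$\mathrm{loss}(0)\le Ke^{-\eta}+C\delta_0\eta^{-\gamma}(\log K)^{1+\gamma}.$$

### 3.1. Interpretation of the rate $\mathcal E$

Item 4 of Definition 3.2 alone gives

$$\mathrm{loss}(0)\le Ke^{-\eta}+\delta_0\log(1+eK).\tag{3.2}$$

A doubling condition is useful to the extent that it improves on this bound.

1. **Two classes, all truncations.** Doubling gains the factor $\eta^{-\gamma}$. Using gradient flow, rather than only the decrease of the loss, gains nothing more.
2. **The first omitted truncation.** The bound no longer carries the factor $\delta_0$ in front of $\eta^{-\gamma}$. If $\delta_0\le\eta^{-\gamma}$, the whole gain is already lost.
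3. **Further omitted truncations.** Each one doubles the rate. For every $\delta_0$, omitting $\gamma\log_2\eta$ truncations loses the whole gain.
4. **The number of classes.** The dependence on $K$ is quadratic. About $\eta^{\gamma/2}$ classes allow an error of order $\delta_0$, even if every truncation is checked.

These are worst-case statements, and they do not contradict the correlations observed in [2]. We have not optimized $c$, and we do not claim that the loss of accuracy is permanent. The sets in Theorem 3.3(b) are large, and their diameter far exceeds $\beta$. Section 6 treats planar data of diameter $O(\beta)$.

## 4. Earlier results in this direction

In [1] the range of widths on which doubling holds may depend on the slab. In the form recalled in [2, Theorem 4.7], the constants deteriorate exponentially with the number of neurons. The main theorem of [2], Theorem 3.6, is intended to remove both features.

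That theorem concerns the absolute value activation. Let $d_{\min}$ and $d_{\max}$ be the extreme squared nonzero singular values of $W_L\cdots W_1$. The hypotheses are:

- doubling with all truncations, with $\ell<1$ and $\delta>\delta_0$;
- $\eta\le d_{\min}\beta/2$ and $\mu(G_\eta)>1-\delta_0$;
- $\delta X\ge-\xi'$ on $T$ for some $\xi'<\eta$ in $[d_{\min}\ell,d_{\max}\ell]$;
- no object lies on a truncation hyperplane, which is the stated meaning of "almost every DNN".

The conclusion is $\mathrm{acc}(t)\ge1-C_2$. With $F(t)=\log(1+(K-1)e^{-t})$ and a finite cutoff $p$, the constant is

$$C_2=\frac1{\log2}\max_{\xi\in[d_{\min}\ell,d_{\max}\ell]}\Big[F(\eta)+\delta_0F(\eta/\kappa)+q\delta_0\Big(\frac\xi\eta\Big)^\gamma F(-\xi)+q\delta_0\sum_{i=1}^p\Big(\frac{\xi\kappa^i}\eta\Big)^\gamma F(\xi\kappa^i)\Big].$$

Take $\ell=1/2$ and $1\le d_{\min}\le d_{\max}\le2$. Splitting the sum at $\xi\kappa^i=2\log K$ gives

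$$C_2\le C\big(Ke^{-\eta/\kappa}+\delta_0\eta^{-\gamma}(\log K)^{1+\gamma}\big).\tag{4.1}$$

**Corollary 4.1.** *Theorem 3.6 of [2] is false as stated for every $K\ge3$. For $K=2$, its conclusion can fail when doubling is checked for all choices of $m-1$ of the $m$ switching neurons.*

*Proof.* Apply Theorem 3.3(b) with the absolute value activation, $\ell=1/2$ and $\delta_0=\eta^{-\gamma}$. Take $k=m$ if $K\ge3$, and $k=m-1$ if $K=2$.

The DNN is given in (5.2) below. Its output pre-activations are positive everywhere, so its truncation set consists of the coordinate hyperplanes. Only the $m$ switching ones cut $T$. Thus for $k=m$ the full condition of [2] holds. The other hypotheses hold with $\delta=1$ and $\xi'=1/2$.

The error reaches $c\eta^{-\gamma}$, whereas (4.1) gives $C_2=O(\eta^{-2\gamma})$ for fixed $K$ as $\eta\to\infty$. ∎

The last step of the proof in [2] restricts the data to objects with a given class and a given strongest competitor. Doubling need not survive this restriction. Proposition 3.4 supplies a sufficient hypothesis and recovers the order in (4.1).

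Gusev, Golikov and Yarotsky [3] prove that accuracy can collapse under gradient flow for linear networks with squared loss and vanishing initialization. There the margins are vanishingly small, and no doubling condition is imposed. Lezeau and Lotz [4] bound the mass near the decision boundary of smooth networks for uniform and Gaussian data. Their estimates, like Theorem 3.3(a), use the standard union bound over pairs of classes. We know of no earlier lower bound under the uniform doubling condition.

Two ideas below are borrowed. The linearization of the flow is an instance of lazy training [5]. The repeated folding in Section 6 follows [6, 7].

## 5. Proof of main result: the sharp stability rate

### 5.1. The upper bounds

**Lemma 5.1.** *If $Q$ satisfies (3.1) with $\beta=2\eta$, then for $1\le r\le r'\le\eta$,*

$$\mu(Q\cap S(u,b,r))\le q^2(r/r')^\gamma\,\mu(Q\cap S(u,b,r')).$$

*Proof.* Among the numbers $\ell\kappa^i$, let $w_1$ be the least that is at least $2r$, and let $w_2$ be the greatest that is at most $2r'$. Then $w_1/w_2\le\kappa^2r/r'$. If $w_1\le w_2$, iterating (3.1) gives the factor $(w_1/w_2)^\gamma$. Otherwise $q^2(r/r')^\gamma\ge1$, and the claim is trivial. ∎

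*Proof of Proposition 3.4.* Let $\mathrm{gap}(x)$ be the difference between the two largest outputs. If $\delta X\ge0$, then $\delta X=\mathrm{gap}$. If $-1\le\delta X<0$, then $\mathrm{gap}\le1$. So $\mathrm{gap}-2\le\delta X\le\mathrm{gap}$ on $T$.

On each part $Q$ we have $\mathrm{gap}=|f|$ for an affine function $f$ with $1\le|\nabla f|\le2$. The points of $Q$ within distance $\eta/2$ of $\{f=0\}$ therefore lie outside $G_\eta$. Apply Lemma 5.1 with $r'=\eta/2$ and sum over $Q$. This gives

$$\mu(\{\mathrm{gap}\le r\}\setminus G_\eta)\le2q^2\delta_0\,(\max\{1,r\}/\eta)^\gamma$$

for $r\le\eta/2$. For larger $r$ the same bound is trivial.

The loss of an object is at most

$$\log(1+Ke^{2-\mathrm{gap}})\le\int_{\mathrm{gap}}^\infty\min\{1,Ke^{2-r}\}\,dr.$$

Integrating over $T\setminus G_\eta$ gives at most $C\delta_0\eta^{-\gamma}(\log K)^{1+\gamma}$. The set $G_\eta$ contributes at most $Ke^{-\eta}$. ∎

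*Proof of Theorem 3.3(a).* The case $K=2$, $k=m$ follows from Proposition 3.4.

In the other cases, fix a set $J$ of $k$ switching neurons. For a $J$-cell $Q$ and an affine $f$ with $|\nabla f|\ge1$, Lemma 5.1 with $r'=\eta$ gives

$$\int_Qe^{-|f|}d\mu=\int_0^\infty e^{-r}\mu(Q\cap\{|f|\le r\})\,dr\le2q^2\eta^{-\gamma}\mu(Q).$$

Since $\delta X\ge-1$, the loss of an object is at most $e^2\sum_{i<j}e^{-|X_i-X_j|}$. Once the signs of all neurons are fixed, $X_i-X_j$ is affine. If at most $N$ sign patterns occur on each set $T\cap Q$, it follows that

$$\mathrm{loss}(0)\le CK^2N\eta^{-\gamma}.\tag{5.1}$$

We may take $N=2^{m-k}$. Together with (3.2) and (1.1), this proves the claim. ∎

### 5.2. Bumps, ladders and sheets

For a finite measure $\nu$ and a slab $S$, define the *surplus*

$$\Delta_S(\nu)=\nu(\kappa S)-q\,\nu(S).$$

It is linear in $\nu$, and doubling means that it is nonnegative. Put

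$$A=\sqrt{\kappa^3/(\kappa-q)}>\kappa,\qquad r_i=\kappa^i/(9A),$$

and let $H$ be the least index with $r_H\ge2\eta$.

Let $U$ be uniform on the sphere of radius $\sqrt N$ in $\mathbb R^N$, with $N\ge9$. A *bump* is the law of $p+VU$, where $p\in\mathbb R^n$ and $V:\mathbb R^N\to\mathbb R^n$ is linear. Its *spread* in direction $u$ is $|V^{\mathsf T}u|$. Spheres give compact supports together with constants that do not depend on the dimension.

**Lemma 5.2.** *Let $\nu$ be a bump with center $p$ and spread $s$ in direction $u$. Let $S=S(u,b,r)$.*

1. *If $s\ge Ar$, then $\Delta_S(\nu)\ge\frac{\kappa-q}2\nu(S)$.*
2. *If $|b-u\cdot p|>\kappa r+2s$, then $\Delta_S(\nu)\ge0$.*
3. *If $\nu'$ is the law of $p+\kappa VU$, then $\nu'(\kappa S)\ge\nu(S)$.*
4. *If $s\ge|b-u\cdot p|+r$, then $\nu(S)\ge r/(6s)$.*

The proof is in Appendix A.

Let $Y\in\mathbb R^n$ consist of the first $n$ coordinates of $U$ for $N=n+9$. It has a density, and spread $1$ in every direction. Let $Z\in[-3,3]$ be the first coordinate of $U$ for $N=9$.

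The next measure, which we call a *ladder*, produces a prescribed surplus on all slabs that pass near the origin.

**Lemma 5.3.** *Given $\psi_1,\dots,\psi_H\ge0$, there is a compactly supported, absolutely continuous measure $\Lambda$ of mass at most $C\sum_i(\eta/r_i)^\gamma\psi_i$ such that, for $S=S(u,b,r)$ with $r\le2\eta$:*

- *$\Delta_S(\Lambda)\ge0$;*
- *$\Delta_S(\Lambda)\ge\psi_i$ if $r_{i-1}<r\le r_i$ and $|b|\le34Ar$.*

*Proof.* Let $\rho_i$ be the law of $35Ar_iY$. Put $\xi_0=0$ and $\xi_i=q\xi_{i-1}+\psi_i$. By Lemma 5.2(3), $\rho_{i+1}(\kappa S)\ge\rho_i(S)$. Hence

$$\Delta_S\Big(\sum_{i=1}^H\xi_i\rho_i\Big)\ge\sum_{i=1}^H\psi_i\rho_i(\kappa S)-q\xi_H\rho_H(S).$$

Define

$$\Lambda=210A\Big(\sum_{i=1}^H\xi_i\rho_i+\frac{2q}{\kappa-q}\,\xi_H\rho_H\Big).$$

By Lemma 5.2(1), the added multiple of $\rho_H$ compensates for the negative term. So $\Delta_S(\Lambda)\ge210A\sum_i\psi_i\rho_i(\kappa S)\ge0$.

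If $r_{i-1}<r\le r_i$ and $|b|\le34Ar$, then Lemma 5.2(4) gives $\rho_i(\kappa S)\ge\kappa r/(210Ar_i)\ge1/(210A)$.

The bound on the mass follows from $\xi_i\le q^{i-H}\xi_H$, from $\xi_H=\sum_i(r_H/r_i)^\gamma\psi_i$, and from $r_H<2\kappa\eta$. ∎

We next define the clusters. Let $\tau,Y,\zeta$ be independent. Here $\tau$ is distributed as $1+Z/9$. The variable $\zeta$ is distributed as $Z/3+2$ with probability $1-10^{-6}$, and as $Z/3-2$ otherwise. Thus

$$\tfrac23\le\tau\le\tfrac43,\qquad \mathbb E\tau=1,\qquad 1\le|\zeta|\le3.$$

Let $\Pi$ be a hyperplane through the origin, with orthogonal projection $\pi$. Take $v\in\Pi$, a number $d\ge1$, and a unit vector $\mathbf e$ with $\operatorname{dist}(\mathbf e,\Pi)\ge1/2$. The corresponding *sheet* $\Sigma$ is the law of

$$\tau v+d\,\pi Y+\zeta\mathbf e .$$

It is absolutely continuous, and $\Delta_S(\Sigma)\ge-q$ for every $S$.

**Lemma 5.4.** *Suppose that $\Delta_S(\Sigma)<0$ for $S=S(u,b,r)$. Then*

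$$|u\cdot v|<9Ar,\qquad|\pi u|<Ar/d,\qquad r>r_0.$$

*Moreover, $|b-u\cdot p|\le34Ar$ for every $p$ with $|p|\le d$ and $\operatorname{dist}(p,\Pi)\le1$.*

*Proof.* By conditioning, we can write $\Sigma$ as a mixture of bumps in three ways. The spreads in direction $u$ are $|u\cdot v|/9$, $d|\pi u|$ and $|u\cdot\mathbf e|/3$, respectively. By Lemma 5.2(1), all three are less than $Ar$.

Let $\mathbf n$ be a unit normal to $\Pi$. Then $\frac12|u\cdot\mathbf n|\le|u\cdot\mathbf e|+|\pi u|<4Ar$. So $1\le|u\cdot\mathbf n|+|\pi u|<9Ar$, which says that $r>r_0$.

Now condition on $\tau$ and $\zeta$. By Lemma 5.2(2), some of their values satisfy

$$|b-u\cdot(\tau v+\zeta\mathbf e)|\le\kappa r+2Ar\le3Ar.$$

Hence $|b|\le(12+9+3)Ar$. Finally, $|u\cdot p|\le|\pi u||p|+1\le10Ar$. ∎

### 5.3. From measures to finite training sets

Let $\nu$ be a compactly supported, absolutely continuous probability measure. Take a grid of cubes of diameter $h$ whose walls include the coordinate hyperplanes. An *$h$-sample* of $\nu$ is a finite subset of $\operatorname{supp}\nu$ that avoids the walls and whose uniform measure $\mu$ satisfies

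$$(1+h)^{-1}\nu(\square)\le\mu(\square)\le(1+h)\nu(\square)\qquad\text{for every cube }\square.$$

Such sets exist by rational approximation of the finitely many positive masses. They can be chosen to avoid any given null set, and they converge weakly to $\nu$ as $h\to0$.

**Lemma 5.5.** *Let $\kappa'<\kappa$ and $q'>q$. Let $Q$ be defined by the signs of some coordinates, possibly none. Suppose that $\nu(Q\cap\kappa'S)\ge q'\nu(Q\cap S)$ whenever $r\le2\eta$. Then for all small $h$, every $h$-sample satisfies (3.1) for all widths in $[\ell,2\eta]$.*

*Proof.* Take $h\le1$ with $(1+h)^2\le q'/q$ and with $\kappa r-h\ge\kappa'(r+h)$ for all $r\ge\ell/2$. Suppressing $u$ and $b$, we have

$$\mu(Q\cap S(\kappa r))\ge\frac{\nu(Q\cap S(\kappa r-h))}{1+h}\ge\frac{q'\nu(Q\cap S(r+h))}{1+h}\ge q\,\mu(Q\cap S(r)).\qquad∎$$

**Remark 5.6.** The constants in our constructions depend continuously on $(\kappa,q)$ in the region $1<q<\kappa$. Given $\eta$, we may therefore run a construction with $q<q'<\kappa'<\kappa$, chosen so close to $(\kappa,q)$ that these constants and $\eta^{-\gamma}$ change by a factor of at most two. We do this below and drop the primes. It then suffices to verify doubling for $\nu$, for all $r\le2\eta$.

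### 5.4. Proof of Theorem 3.3(b)

**Step 1: the DNN.** Write $x=(z,y)\in\mathbb R^K\times\mathbb R^m$. If $K=2$, let $I_1=\{1\}$ and $I_2=\{2\}$. If $K\ge3$, split $\{1,\dots,K-1\}$ as evenly as possible into $I_1$ and $I_2$. In both cases $|I_1||I_2|\ge K^2/9$. Define the initial parameters $\alpha_0$ by

$$X_i(x,\alpha_0)=\lambda\Big(1+\lambda(z_i)+\varepsilon\,\mathbf 1_{i\in I_1}\sum_{l=1}^m\lambda(y_l)\Big).\tag{5.2}$$

Thus $W_1=I$ and $W_2W_2^{\mathsf T}=I+m\varepsilon^2\mathbf 1_{I_1}\mathbf 1_{I_1}^{\mathsf T}$. All data will lie in the open cone

$$\Omega=\{z_i>\varepsilon\|y\|_1\text{ for all }i,\ \ y_l\ne0\text{ for all }l\}.$$

On $\Omega$, only the $m$ neurons $y_l$ switch. For small $\varepsilon>0$, the singular values lie in $[1,1.01]$ and item 2 of Definition 3.2 holds on $\Omega$.

We label each point by its largest initial output. Ties form a null set, which $T$ will avoid. So $\mathrm{acc}(0)=1$.

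For $\omega\in\{\pm1\}^m$, $i\in I_1$ and $j\in I_2$, put

$$f_{\omega ij}(x)=z_i-z_j+\varepsilon\sum_l\lambda'(\omega_l)y_l,\qquad\Pi_{\omega ij}=\{f_{\omega ij}=0\}.$$

On $\Omega\cap\{\operatorname{sgn}y=\omega\}$ we have $X_i-X_j=f_{\omega ij}$. These $P=2^m|I_1||I_2|$ hyperplanes are distinct, because $a\ne1$.

**Step 2: the ladders.** Apply Lemma 5.3 with all $\psi_i=1$, and normalize the mass. We obtain a probability measure $\Lambda$ whose surplus is nonnegative for $r\le2\eta$ and satisfies

$$\Delta_S(\Lambda)\ge c_1\eta^{-\gamma}\qquad\text{if }r_0<r\le2\eta\text{ and }|b|\le34Ar.\tag{5.3}$$

Here $c_1>0$ depends only on $\kappa$ and $q$. Choose $R\ge2\eta$ so that $\Lambda$ is supported in the ball of radius $R/2$ about the origin. Then fix $\varepsilon$ as in Step 1, with $2\varepsilon(m+1)R\le1$.

We center $\Lambda$ at a random point $p=(z,y)$ that takes finitely many values. Its sign vector $\omega'=\operatorname{sgn}y$ is uniform on $\{\pm1\}^m$. We specify only the differences of the $z_i$. A common constant is then added to them so that the closed ball of radius $R/2$ about $p$ lies in $\Omega$.

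We will arrange that, for every set $J$ of $k$ indices and every $(\omega,i,j)$,

$$\mathbb P\big(\omega'=\omega\text{ on }J,\ \ \operatorname{dist}(p,\Pi_{\omega ij})\le1\big)\ge\chi,\tag{5.4}$$

with $\chi$ as follows.

*Case A: $K\ge3$.* Take $y=R\omega'$ and $z_1=\dots=z_{K-1}=z_K-4R$. Then $|f_{\omega ij}(p)|\le\varepsilon mR\le1$ for all $(\omega,i,j)$. So (5.4) holds with $\chi=2^{-k}$.

*Case B: $K=2$ and $k<m$.* Independently of $\omega'$, form a random set $\mathcal F$ that contains each index independently with probability $1/(m-k)$. Take

$$|y_l|=\frac{4R}{(1-a)\varepsilon}\quad(l\in\mathcal F),\qquad|y_l|=R\quad(l\notin\mathcal F),$$

and choose $z_1-z_2$ so that $f_{\omega'12}(p)=4R$. For every $\omega$ we then have

$$f_{\omega12}(p)=4R-(1-a)\varepsilon\sum_{l:\ \omega_l\ne\omega_l'}|y_l|.$$

If exactly one index of disagreement lies in $\mathcal F$, this has absolute value at most $2\varepsilon mR\le1$.

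Each of the $m-k$ indices outside $J$ is an index of disagreement in $\mathcal F$ with probability $1/(2(m-k))$, independently. The probability that exactly one of them is such an index equals

$$\frac12\Big(1-\frac1{2(m-k)}\Big)^{m-k-1}\ge\frac14.$$

So (5.4) holds with $\chi=2^{-k}/4$.

*Case C: $K=2$ and $k=m$.* Take $y=R\omega'$. Independently, take $z_2=z_1$ with probability $\delta_0/4$, and $z_2=z_1+4R$ otherwise. Then (5.4) holds with $\chi=2^{-m}\delta_0/4$.

Let $\nu_0$ be the average over $p$ of the translate of $\Lambda$ by $p$. The signs of $y$ are constant on each translate.

Apart from the event of probability $\delta_0/4$ in Case C, the margin at $p$ is at least $3R$. The margin on the corresponding translate is then at least $2R>\eta$. Hence $\nu_0\{\delta X\le\eta\}\le\delta_0/4$.

**Step 3: the sheets.** Let $v_{\omega ij}$ be the point of $\Pi_{\omega ij}$ with $y=\omega$, with $z_j=3$, and with all $z$-coordinates other than $z_i,z_j$ equal to $1$. It lies in $\Omega$.

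Let $\Sigma_{\omega ij}$ be the sheet on $\Pi_{\omega ij}$ with

$$v=Dv_{\omega ij},\qquad d=\sqrt D,\qquad\mathbf e=\text{the unit vector of the coordinate }z_i.$$

From now on $D\to\infty$ with all earlier choices fixed, and $O(\cdot)$ may depend on those choices.

Points of this sheet have the form $\tau Dv_{\omega ij}+O(\sqrt D)$. For large $D$ they lie in $\Omega\cap\{\operatorname{sgn}y=\omega\}$, and the outputs $X_i,X_j$ exceed all the others by at least $D$. Moreover,

$$X_i-X_j=\zeta\qquad\text{on the sheet.}$$

So the sheet has a heavy part $\{\zeta>0\}$ of class $i$ and a light part $\{\zeta<0\}$ of class $j$. All its margins lie in $[1,3]$.

Let $\nu_1$ be the average of the $P$ sheets, and set

$$\nu=(1-w)\nu_0+w\nu_1,\qquad w=\min\Big\{\frac{\delta_0}4,\ \frac{c_1\chi P}{2q}\,\eta^{-\gamma}\Big\}.$$

In Cases A and B we have $\chi P\ge K^22^{m-k}/36$. In Case C we have $\chi P=\delta_0/4$. Therefore

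$$w\ge c\,\mathcal E,\qquad\nu\{\delta X\le\eta\}\le\delta_0/2.\tag{5.5}$$

**Step 4: doubling.** Let $Q$ prescribe the signs of $k$ of the $y_l$, and let $S=S(u,b,r)$ with $r\le2\eta$. Every sheet and every translated ladder lies either inside $Q$ or outside it. The ladders have nonnegative surplus.

Suppose that a sheet $\Sigma_{\omega ij}$ in $Q$ has negative surplus. By Lemma 5.4, the projection of $u$ onto $\Pi_{\omega ij}$ has length less than $2A\eta/\sqrt D$. The hyperplanes are distinct and do not depend on $D$. So for large $D$, uniformly in $u$, this can happen for **at most one** sheet.

For large $D$ we also have $|p|\le\sqrt D$ for all values of $p$. By Lemma 5.4 and (5.3), every ladder counted in (5.4) has surplus at least $c_1\eta^{-\gamma}$ on $S$. These ladders lie in $Q$. Thus

$$\Delta_S(\nu|_Q)\ge(1-w)\chi c_1\eta^{-\gamma}-\frac{qw}P\ge0.$$

Up to $\nu$-null sets, every other cell in Definition 3.1 is a disjoint union of such sets $Q$. So doubling holds on those cells too.

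Let $T$ be an $h$-sample of $\nu$, with $h\le1/D$ sufficiently small. The set $\{\delta X\le\eta\}$ is closed, so (5.5) and weak convergence give $\mu(G_\eta)>1-\delta_0$. By Lemma 5.5 and Remark 5.6, the pair is admissible.

**Step 5: gradient flow.** Write $\alpha=\alpha_0+\vartheta/D$, and let $\mathcal L_D(\vartheta)$ be the loss. In the time variable $D^2t$, gradient flow becomes

$$\dot\vartheta=-\nabla\mathcal L_D(\vartheta),\qquad\vartheta(0)=0.$$

Let $\vartheta$ range over a fixed ball. The support of $\nu_0$ is a fixed compact subset of $\Omega$, and there the pre-activations change by $O(1/D)$. On the sheets they have order $D$ and change by $O(1)$. So no sign changes when $D$ is large.

The objects in $\operatorname{supp}\nu_0$ contribute $O(1/D)$ to $\nabla\mathcal L_D$. On $\Sigma_{\omega ij}$, let $\Gamma$ be the diagonal matrix of slopes of the hidden neurons. Let $\vartheta_1,\vartheta_2$ be the blocks of $\vartheta$ that correspond to $W_1,W_2$. Then

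$$X(x,\alpha)=X(x,\alpha_0)+\tau\,(\vartheta_2\Gamma+W_2\Gamma\vartheta_1)\,v_{\omega ij}+O(D^{-1/2}),$$

and the same error bound holds for first derivatives in $\vartheta$.

Let $g_{\omega ij}(\vartheta)$ be the $i$th minus the $j$th coordinate of $(\vartheta_2\Gamma+W_2\Gamma\vartheta_1)v_{\omega ij}$. This is a linear function of $\vartheta$ that does not depend on $D$.

The other classes have exponentially small softmax weights on the sheet. The gradient in $\vartheta$ of the loss of one object is bounded and Lipschitz in $x$ on each part of a sheet, uniformly in $D$. So replacing $\nu$ by its $h$-sample causes an error $o(1)$. We conclude that $\nabla\mathcal L_D\to\nabla\Phi$ uniformly on bounded sets, where

$$\Phi(\vartheta)=\frac wP\sum_{\omega,i,j}\varphi(g_{\omega ij}(\vartheta)),\qquad\varphi(g)=\mathbb E\log\big(1+e^{-\operatorname{sgn}(\zeta)(\zeta+\tau g)}\big).$$

The function $\varphi$ is strictly convex and tends to infinity as $g\to\pm\infty$. Since $\zeta+7\tau<13$ and $\mathbb E\tau=1$,

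$$\varphi'(7)\le10^{-6}-\frac{1-10^{-6}}{1+e^{13}}<0.$$

Its minimizer $g^*$ therefore exceeds $7$.

Define $\vartheta^*$ by $(\vartheta_2^*)_{jj}=-g^*/3$ for $j\in I_2$, with all other entries zero. Then $g_{\omega ij}(\vartheta^*)=g^*$ for every sheet, so $\vartheta^*$ minimizes $\Phi$.

Along the gradient flow of the convex function $\Phi$ we have $\frac{d}{dt}\frac12|\vartheta-\vartheta^*|^2\le\Phi(\vartheta^*)-\Phi(\vartheta)$. Since $\Phi$ decreases along the flow, it follows that $\Phi(\vartheta(t))\to\Phi(\vartheta^*)$. Hence at some finite time $t_*$, all the $g_{\omega ij}$ exceed $7$.

The map $\nabla\Phi$ is Lipschitz. By Gronwall's inequality, the flows of $\mathcal L_D$ converge to the flow of $\Phi$ on $[0,t_*]$. So for large $D$, at the original time $t_*/D^2$, every object in the light part of every sheet satisfies

$$X_i-X_j\ge-3+\tfrac23\cdot7-o(1)>1.$$

These objects have class $j$, so their margins have fallen from at least $1$ to below $-1$. Their total mass is at least $10^{-6}w/2\ge c\,\mathcal E$. ∎

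## 6. Main Result 2: Bounded data in the plane

The experiments in [2] compare the SUDC with the training loss for two classes in $\mathbb R^2$. An exponential factor already appears in that setting, even if doubling is checked up to a fixed fraction of the diameter of the data.

**Theorem 6.1.** *Let $K=2$ and $k=0$. Consider DNNs on $\mathbb R^2$ with the absolute value activation, $L+2$ layers of width two, orthogonal weight matrices and no biases. The number of switching neurons is unrestricted.*

*For every $L\ge1$ there is an admissible pair of this kind in which $\mu$ is uniform, $T$ lies in a disc of radius $C\beta$, the accuracy is one, and*

$$\mathrm{loss}(0)\ge c\,\delta_0\min\{1,\,2^L\eta^{-\gamma}\}.$$

*Conversely, every admissible pair of this kind has $\mathrm{loss}(0)\le C\,2^L\eta^{-\gamma}$.*

*Proof.* The first layer creates four sectors of opening $\pi/2$. Each later layer splits each sector into at most two. So there are at most $2^{L+3}$ sign patterns, and (5.1) gives the upper bound.

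**Step 1: folding.** Put $\phi_l=2^{-l}\pi/4$. Use the identity in the first layer, rotations by $-\phi_1,\dots,-\phi_L$ in the next $L$ layers, and the rotation by $\pi/4-\phi_L/2$ in the last layer.

On the first quadrant, the layer with rotation $-\phi_l$ preserves the radius and sends the polar angle $\phi$ to $|\phi-\phi_l|$. Consequently $X_1=X_2$ on each of the $P=2^L$ rays with angles $(j-\frac12)\phi_L$, $1\le j\le P$.

The ray with angle $3\pi/8$ is sent to the ray with angle $3\pi/8+\phi_L/2$. So on it $X_2-X_1\ge|x|/2$. The function $X_2-X_1$ is $\sqrt2$-Lipschitz, and its gradient has norm $\sqrt2$ almost everywhere. As before, we label points by their larger output.

**Step 2: the data.** On each of the $P$ rays, place a sheet with $|v|=6\eta$, $d=1$ and $\mathbf e\perp v$. It lies within distance $3$ of its ray, so its margins are less than $5$. Let $\nu_1$ be the average of these sheets.

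By Lemma 5.4, a sheet with negative surplus on $S(u,b,r)$ satisfies $|\cos\angle(u,v)|<3Ar/(2\eta)$. The angles in $[0,\pi/4]$ with this property lie in an interval of length at most $3\pi Ar/(2\eta)$. The rays are spaced by $\pi/(4P)$, so there are at most $1+6APr/\eta$ such sheets. Hence

$$\Delta_S(\nu_1)\ge-q\,(1/P+6Ar/\eta).$$

By the same lemma with $p=0$, a negative surplus also requires $r>r_0$ and $|b|\le34Ar$.

Let $\Lambda$ be the ladder of Lemma 5.3 with $\psi_i=q(1/P+6Ar_i/\eta)$. Then $\Delta_S(\nu_1+\Lambda)\ge0$ for all $r\le2\eta$. Since $0<\gamma<1$, the mass of $\Lambda$ satisfies

$$|\Lambda|\le C\sum_{i=1}^H\Big(\frac{(\eta/r_i)^\gamma}P+(r_i/\eta)^{1-\gamma}\Big)\le C\Big(\frac{\eta^\gamma}P+1\Big).$$

Let $\rho$ be the law of $p+2A\eta Y$, where $p$ has length $30A\eta$ and angle $3\pi/8$. By Lemma 5.2(1), its surplus is nonnegative for $r\le2\eta$. Since $|Y|\le\sqrt{11}$, its margins are at least $(15-2\sqrt{22})A\eta>\eta$. Set

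$$\nu=w(\nu_1+\Lambda)+(1-\delta_0/2)\rho,\qquad w=\frac{\delta_0}{2(1+|\Lambda|)}\ge c\,\delta_0\min\{1,P\eta^{-\gamma}\}.$$

This probability measure satisfies doubling and is supported in a disc of radius $C\eta$. It has $\nu\{\delta X\le\eta\}\le\delta_0/2$ and $\nu\{\delta X<5\}\ge w$.

Take a fine $h$-sample that avoids ties and zeros of pre-activations. By Lemma 5.5 and Remark 5.6, it gives an admissible pair. Its loss is at least $\frac w2\log(1+e^{-5})$. ∎

For these networks, then, depth $\gamma\log_2\eta+O(1)$ cancels the entire gain that the SUDC gives over (3.2).

## Appendix A. Proof of Lemma 5.2

If $s=0$, items 2 and 3 are immediate and the other two do not apply. Otherwise, translate and rescale so that $u\cdot p=0$ and $s=1$. The projection of the bump onto $u$ then has variance one and density

$$g(t)=g(0)\,(1-t^2/N)_+^{(N-3)/2}.$$

This function is even, of class $C^2$, and nonincreasing for $t\ge0$. On its support,

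$$g''(t)=g(0)\,\frac{N-3}N\Big(1-\frac{t^2}N\Big)^{(N-7)/2}\Big(\frac{N-4}Nt^2-1\Big).$$

Thus $g''\ge0$ for $t^2\ge9/5$. For $t^2\le9/5$ we have $g''/g\ge-(4/5)^{-2}$. So $g''\ge-2g$ everywhere.

Put $\Psi(r)=\int_{b-r}^{b+r}g$. Then $\Psi(0)=0$ and

$$\Psi''(r)=\int_{b-r}^{b+r}g''\ge-2\Psi(r).$$

**Item 1.** The function $\Psi'(r)\sin(\sqrt2r)-\sqrt2\,\Psi(r)\cos(\sqrt2r)$ vanishes at $0$. Its derivative is $(\Psi''+2\Psi)\sin(\sqrt2r)$, which is nonnegative on $[0,\pi/\sqrt2]$. Hence $\Psi(r)/\sin(\sqrt2r)$ is nondecreasing on $(0,\pi/\sqrt2)$. If $r\le1/A$, then $\kappa r<1$, and

$$\Psi(\kappa r)\ge\frac{\sin(\sqrt2\kappa r)}{\sin(\sqrt2r)}\Psi(r)\ge\kappa\Big(1-\frac{\kappa^2}{3A^2}\Big)\Psi(r)\ge\frac{\kappa+q}2\,\Psi(r).$$

**Item 2.** If $|b|>\kappa r+2$, then $\Psi$ is convex on $[0,\kappa r]$. So $\Psi(\kappa r)\ge\kappa\Psi(r)$.

**Item 3.** The mass $\nu'(\kappa S)$ is the integral of $g$ over $[b/\kappa-r,\,b/\kappa+r]$. Moving the center of an interval toward the origin does not decrease the integral of $g$ over it.

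**Item 4.** Chebyshev's inequality gives $\int_{-2}^2g\ge3/4$, so $g(0)\ge3/16$. Bernoulli's inequality gives $g(1)\ge g(0)/2$. If $[b-r,b+r]\subset[-1,1]$, it follows that $\Psi(r)\ge3r/16\ge r/6$. ∎
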